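# The N-output Mechanism Revisited: A Short Optimality Proof for Numerical Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Local Differential Privacy (LDP), the N-output mechanism of Baek and Chung encodes a bounded number by one of $N$ values. Their main theorem gives the output values that minimize the worst-case noise variance of the analytical version of this mechanism. Its proof passes through two lemmas on the shape of a minimizer, each with its own case analysis, and then adjusts the outputs one at a time.

We give a direct proof. For any competing choice of outputs, we name **one input** at which its variance is at least the claimed optimum. The input is found by minimizing a ratio, and the inequality follows by expanding the variance of a sum. The proof uses no derivatives and neither of the two lemmas. It also gives uniqueness, a quadratic stability bound, and the companion theorem for the remaining regime.

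## 1 Introduction

Statistics about a population often have to be computed from values that its members do not wish to reveal. In LDP [6], each client randomizes its value before reporting it. If the reports are unbiased, the server estimates the mean by averaging them, and the error is governed by the variance of a single report.

Mechanisms for this task differ in how many outputs they use: two [4], three [11], or a continuum [9, 11]. Baek and Chung [1] proposed a family with any number $N$ of outputs. In its analytical version the reporting probabilities follow a fixed pattern, and the output values are chosen to minimize the worst-case variance. Theorem 4 of [1] describes the optimal values by a three-term recurrence, subject to two conditions. Theorem 5 of [1] covers the case where the second condition fails.

The proof in [1] derives these values by asking what a minimizer must look like. It therefore has to follow the maximum of a piecewise quadratic function as the pieces and their endpoints move. We avoid this by observing that the distributions of the reported *index* form a set that does not depend on the output values. Two choices of outputs can then be compared on the same random index.

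This paper makes three contributions.

- **A direct proof.** We prove Theorem 4 of [1] for all parameter values, and show that its two conditions are necessary and sufficient.
- **One argument for both regimes.** The same comparison proves Theorem 5 of [1], whose recursion with square roots reduces to a ratio of sines.
- **Uniqueness and stability.** In both regimes, the worst-case variance grows at least quadratically with the distance from the optimal outputs.

## 2 Related Work

We first recall the mechanisms behind the theorem, and then the sources of the ideas in our proof.

### 2.1 LDP for categorical data

Randomized response is due to Warner [10]. Its generalization to several categories makes the true category $e^\epsilon$ times as likely as each other one [5]. Apart from special weights near the origin, the mechanism studied here rounds its input at random to a grid and applies this rule to the grid index.

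### 2.2 LDP for numerical data

Duchi et al. [4] gave an unbiased mechanism with two outputs, and Zhao et al. [11] added a third. Piecewise mechanisms [9, 11] report a real number.

Chaudhuri, Guo, and Rabbat [3] describe a finite-output mechanism by a probability matrix on indices and a separate alphabet of values, and optimize both numerically. They note that fixing the matrix leaves a quadratic program in the alphabet. We use the same separation, although our objective is the worst case and our input grid moves with the alphabet.

The closest work is that of Baek and Chung [1]. The mechanism, the formulas for the optimal outputs, and the fact that the recurrence equalizes the variance peaks are all theirs. We know of no other proof of their theorems.

A later version of that paper, by Baek, Kim, and Chung [2], bounds the optimum over all unbiased LDP mechanisms by convex programming and designs $N$-output mechanisms with a nonlinear solver. Park, Yoon, and Lee [7] determine the unrestricted optimum for $\epsilon\le0.712$. These results concern larger classes of mechanisms, and we do not use them.

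Two devices in our proof are classical. One is the constancy of the discrete Wronskian of two solutions of a recurrence. The other is to divide by a positive solution and examine the point where the ratio is extreme, as in the generalized maximum principle [8]. Our contribution is to use this ratio to select the input at which a competitor is tested.

## 3 Preliminaries

### 3.1 Local Differential Privacy

**Definition 1.** A randomized map $\mathcal M$ from $[-1,1]$ to a finite set $\Omega$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)=y]\le e^\epsilon\Pr[\mathcal M(x')=y]$ for all $x,x'\in[-1,1]$ and $y\in\Omega$.

### 3.2 Mean estimation under LDP

Write $Y=\mathcal M(x)$. The mechanism is *unbiased* if $\mathbb E[Y|x]=x$ for every $x$. Its *worst-case noise variance* is $\max_{x\in[-1,1]}\operatorname{Var}[Y|x]$.

For $u,v\in\mathbb R^n$ we write $\langle u,v\rangle=\sum_{i=1}^nu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Every such vector is extended to the indices $-n,\dots,n$ by $u_0=0$ and $u_{-i}=-u_i$.

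## 4 N-output Mechanism

This section recalls the mechanism of [1], computes its variance, and states the optimality theorems. It ends with an example and a comparison of the two proofs.

### 4.1 Problem definition

Fix $\epsilon>0$, an output size $N\in\{2n,2n+1\}$, and a parameter $p_0$. Put

$$p=\frac{1-p_0}{e^\epsilon+2n-1},\qquad t=(e^\epsilon-1)p,\qquad c=2t-1,\qquad\theta=\frac{p_0}{p}.$$

As in [1], we require $0\le p_0\le p$, with $p_0=0$ when $N$ is even. Note that $p_0+2np+t=1$, so $0<t<1$ and $c<1$.

**Index distributions.** Define probability distributions $P_{-n},\dots,P_n$ on $\{-n,\dots,n\}$ as follows.

- For $j\ne0$, $P_j$ has mass $p_0$ at $0$, mass $e^\epsilon p=p+t$ at $j$, and mass $p$ at each other index.
- $P_0$ has mass $e^\epsilon p_0$ at $0$, mass $p^*=p+t(1-\theta)/2$ at each of $\pm1$, and mass $p$ at each other index.

**Outputs.** The admissible output vectors form the set

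$$\mathcal A=\{a\in\mathbb R^n:\ 0<a_1<\dots<a_n=1/t\}.$$

For $a\in\mathcal A$, the points $x_j=ta_j$ divide $[-1,1]$ into intervals. On input $x=(1-s)x_{j-1}+sx_j$ with $0\le s\le1$, the mechanism draws

$$I\sim(1-s)P_{j-1}+sP_j\tag{1}$$

and reports $Y=a_I$.

**Theorem 1** (Baek and Chung [1]). *For every $a\in\mathcal A$, this mechanism is unbiased and $\epsilon$-LDP.*

*Proof.* Under $P_j$, the mean of $a_I$ is $ta_j=x_j$. The mass at $0$ lies in $[p_0,e^\epsilon p_0]$, and every other mass lies in $[p,e^\epsilon p]$. Both claims follow by taking the mixture (1). ∎

Let $W(a)$ be the worst-case noise variance of this mechanism. The problem is to minimize $W$ over $\mathcal A$ for the given $\epsilon$, $N$, and $p_0$. If $N\le3$, then $\mathcal A$ is a single point, so we assume $n\ge2$.

### 4.2 Problem formulation

**Variance peaks.** By symmetry it suffices to consider $x\ge0$. For $2\le j\le n$, define the symmetric bilinear form

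$$B_j(u,v)=2p\langle u,v\rangle+\tfrac14(u_{j-1}-cu_j)\,v_{j-1}+\tfrac14(u_j-cu_{j-1})\,v_j\tag{2}$$

and put $F_j(u)=B_j(u,u)$. For the first interval, put

$$F_1(u)=2p\|u\|^2+\bigl(t(1-\theta)+\theta^2/4\bigr)u_1^2 .$$

**Proposition 1.** *Let $a\in\mathcal A$. Put $x_1^*=\theta a_1/2$ and $x_j^*=(a_{j-1}+a_j)/2$ for $j\ge2$.*

1. *For $1\le j\le n$ and $x\in[x_{j-1},x_j]$, we have $\operatorname{Var}[Y|x]=F_j(a)-(x-x_j^*)^2$.*
2. *If $j\ge2$ and $a_{j-1}\le ca_j$, then $x_j^*\in[x_{j-1},x_j]$, and the index $I$ drawn at input $x_j^*$ satisfies $\operatorname{Cov}(a_I,v_I)=B_j(a,v)$ for all $v\in\mathbb R^n$.*

*Proof.* See Appendix A.1. ∎

Thus $F_j(a)$ is the quantity written $\operatorname{Var}_j[Y|x_j^*]$ in [1].

**A common index.** The distribution (1) depends on $j$ and $s$ but not on $a$. The mechanism with any other outputs $b\in\mathcal A$ draws from the same distribution at the input $t((1-s)b_{j-1}+sb_j)$. Hence every index $I$ of the form (1) satisfies

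$$W(b)\ge\operatorname{Var}(b_I)\qquad\text{for all }b\in\mathcal A.\tag{3}$$

### 4.3 Analytical solution

Consider the recurrence

$$u_j=2c\,u_{j+1}-u_{j+2}\qquad(1\le j\le n-2),\tag{4}$$

where $2c=4t-2$. Let $T$ and $Q$ be its solutions with $(T_{n-1},T_n)=(1,0)$ and $(Q_{n-1},Q_n)=(0,1)$. The main result is Theorem 4 of [1], stated here as an equivalence and with a stability bound added.

**Theorem 2.** *Let $a$ be the solution of (4) with*

$$a_n=\frac1t,\qquad a_{n-1}=\frac{(2t-1)-8p\langle T,Q\rangle}{1+8p\|T\|^2}\,a_n.\tag{5}$$

*Then $a$ is a minimizer of $W$ over $\mathcal A$ if and only if*

$$\text{(C1)}\quad0<a_1<\dots<a_n\qquad\text{and}\qquad\text{(C2)}\quad F_n(a)\ge F_1(a).$$

*In that case $W(a)=F_n(a)$, and*

$$W(b)\ge W(a)+2p\|b-a\|^2\qquad\text{for all }b\in\mathcal A.\tag{6}$$

*Proof.* See Appendix A.2. ∎

When (C2) fails, the first peak is too high, and we lower the outputs along $T$ until all peaks agree. Part 2 of the next theorem contains Theorem 5 of [1].

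**Theorem 3.** *Suppose that the vector $a$ of Theorem 2 satisfies (C1) and that $F_1(a)>F_n(a)$.*

1. *There is $\tau>0$ such that $\tilde a=a-\tau T$ lies in $\mathcal A$ and $F_1(\tilde a)=\dots=F_n(\tilde a)$. Inequality (6) holds with $\tilde a$ in place of $a$, so $\tilde a$ is the unique minimizer.*
2. *If $p=1/(e^\epsilon+N-1)$, then $\tilde a_j=C_j\tilde a_{j+1}$ for $1\le j<n$. Here $C_1=1/(4t-1)$ for even $N$, $C_1=1/(4t-2)$ for odd $N$, and*
$$C_{j+1}=\frac{1-2t+\sqrt{C_j^2+2C_j-4tC_j+(2t-1)^2}}{C_j^2+2C_j-4tC_j}.\tag{7}$$
*Explicitly, with $\phi=\arccos c$, and with $\gamma=1/2$ for even $N$ and $\gamma=0$ for odd $N$,*
$$\tilde a_j=\frac{\sin((j-\gamma)\phi)}{t\,\sin((n-\gamma)\phi)}\qquad(1\le j\le n).\tag{8}$$

*Proof.* See Appendix A.3. ∎

### 4.4 Analysis

**An example.** Take $N=4$ and $e^\epsilon=13$. Then $p=1/16$, $t=3/4$, and (5) gives $a=(4/9,\,4/3)$, with $F_1(a)=32/81$ and $F_2(a)=16/27$. At the input $x_2^*=8/9$, the indices $-2,-1,1,2$ have probabilities $\frac1{16},\frac1{16},\frac3{16},\frac{11}{16}$. For any competitor $b=(b_1,4/3)$, inequality (3) reads

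$$W(b)\ge\operatorname{Var}(b_I)=\frac{16}{27}+\frac{15}{64}\Bigl(b_1-\frac49\Bigr)^2 .$$

For larger $N$ there are several peaks to choose from. The proof shows that peak $j$ works whenever $i=j-1$ minimizes $(b_i-a_i)/T_i$.

**Comparison with the original proof.** Lemma 2 of [1] distinguishes three positions of each vertex relative to its interval. Lemma 3 of [1] examines the signs of partial derivatives, in several cases, to make the last peak the highest. The remaining peaks are then equalized one coordinate at a time, and simultaneous changes of the coordinates are treated informally. Step 3 of Appendix A.2 replaces all three stages. It needs no information about where a competitor's vertices lie or which of its peaks is highest.

**Scope.** As in Theorems 4 and 5 of [1], optimality is over the output values, with $\epsilon$, $N$, and $p_0$ fixed. The subsequent choice of $N$ and $p_0$ is a separate question that we do not study.

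## 5 Conclusion

We proved the optimality of Baek and Chung's output values by testing each competitor at a single input. The argument rests on two facts: the index distributions do not depend on the outputs, and the recurrence has a positive solution along which the equal peaks are stationary. It covers both regimes of the analytical solution and shows that the optimal outputs are unique and stable.

## A Deferred Proofs

### A.1 Proof for Proposition 1

On $[0,x_1]$, the second moment of $Y$ is affine in $x$. It equals $2p\|a\|^2+t(1-\theta)a_1^2$ at $0$ and $2p\|a\|^2+ta_1^2$ at $x_1=ta_1$, so its slope is $\theta a_1$. Subtracting $x^2$ gives part 1 for $j=1$.

Let $j\ge2$ and $x\in[x_{j-1},x_j]$. The law of $I$ has mass $p$ at each nonzero index, plus the extra masses

$$\alpha=\frac{x_j-x}{a_j-a_{j-1}}\ \text{ at }j-1,\qquad\beta=\frac{x-x_{j-1}}{a_j-a_{j-1}}\ \text{ at }j.$$

Since $\mathbb E\,a_I=x$ and $\mathbb E\,v_I=\alpha v_{j-1}+\beta v_j$,

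$$\operatorname{Cov}(a_I,v_I)=2p\langle a,v\rangle+\alpha(a_{j-1}-x)\,v_{j-1}+\beta(a_j-x)\,v_j.\tag{9}$$

Take $v=a$ and use $\alpha+\beta=t$ and $\alpha a_{j-1}+\beta a_j=x$. This gives

$$\operatorname{Var}[Y|x]=2p\|a\|^2+(a_{j-1}+a_j)x-ta_{j-1}a_j-x^2=F_j(a)-(x-x_j^*)^2.$$

For part 2, note that

$$x_j^*-x_{j-1}=\tfrac12(a_j-ca_{j-1})>0,\qquad x_j-x_j^*=\tfrac12(ca_j-a_{j-1})\ge0 .$$

At $x=x_j^*$ we have $a_j-x=x-a_{j-1}=\frac12(a_j-a_{j-1})$, so (9) becomes (2) with $u=a$. ∎

### A.2 Proof for Theorem 2

Condition (C1) says that $a\in\mathcal A$, so it is necessary. We assume it throughout.

**Step 1: Equal peaks.** For $2\le j<n$,

$$4\bigl(F_{j+1}(u)-F_j(u)\bigr)=(u_{j+1}-u_{j-1})(u_{j+1}+u_{j-1}-2cu_j).$$

Hence $F_2=\dots=F_n$ on the linear space of solutions of (4). By polarization, $B_2=\dots=B_n$ on that space. Since $a=a_{n-1}T+a_nQ$, formula (5) says that

$$ca_n-a_{n-1}=8p\langle a,T\rangle,\tag{10}$$

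which is the equation $B_n(a,T)=0$. Therefore $F_j(a)=F_n(a)$ and $B_j(a,T)=0$ for all $j\ge2$.

**Step 2: Signs.** By (4), the Wronskian $T_ja_{j+1}-T_{j+1}a_j$ does not depend on $j$. At $j=n-1$ it equals $a_n>0$. Thus

$$\frac{T_1}{a_1}>\dots>\frac{T_{n-1}}{a_{n-1}}>\frac{T_n}{a_n}=0.\tag{11}$$

In particular $T_i>0$ for $1\le i<n$, and (10) gives $ca_n-a_{n-1}>0$. For $2\le j<n$, the recurrence and $c<1$ give $ca_j-a_{j-1}=a_{j+1}-ca_j>0$. So part 2 of Proposition 1 applies to every $j\ge2$.

**Step 3: One input for each competitor.** Assume (C2). Then $W(a)=F_n(a)$ by Proposition 1 and Steps 1 and 2.

Let $b\in\mathcal A$ and $\delta=b-a$, so that $\delta_n=T_n=0$. Put

$$h=\min_{1\le i<n}\frac{\delta_i}{T_i},$$

and choose $j\ge2$ so that the minimum is attained at $i=j-1$. The vector $\delta-hT\in\mathbb R^n$ is nonnegative and vanishes in coordinate $j-1$. By (2), every other coordinate has a positive coefficient in $B_j(a,\cdot)$. Hence

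$$B_j(a,\delta)\ge h\,B_j(a,T)=0.\tag{12}$$

Let $I$ be the index drawn at input $x_j^*$ by the mechanism with outputs $a$. By (3) and Proposition 1,

$$W(b)\ge\operatorname{Var}(a_I+\delta_I)=F_j(a)+2B_j(a,\delta)+\operatorname{Var}(\delta_I)\ge W(a)+\operatorname{Var}(\delta_I).$$

This proves optimality. Each nonzero index has probability at least $p$, so with $m=\mathbb E\,\delta_I$,

$$\operatorname{Var}(\delta_I)\ge p\sum_{i=1}^n\bigl[(\delta_i-m)^2+(\delta_i+m)^2\bigr]\ge2p\|\delta\|^2,$$

and (6) follows.

**Necessity of (C2).** Step 2 gives $ca_n>a_{n-1}>0$, so $c>0$ and $t>1/2$. For every $b\in\mathcal A$, the first vertex $\theta b_1/2$ therefore lies in $[0,tb_1]$, and

$$W(b)\ge F_1(b).\tag{13}$$

Suppose that $F_1(a)>F_n(a)$. For small $\tau>0$, the vector $a-\tau T$ lies in $\mathcal A$ and $F_1$ is still its highest peak. Subtracting $\tau T$ lowers $a_1,\dots,a_{n-1}$, so $W(a-\tau T)\le F_1(a-\tau T)<F_1(a)\le W(a)$. Hence $a$ is not a minimizer. ∎

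### A.3 Proof for Theorem 3

Steps 1 and 2 above and inequality (13) use only (C1), so they remain available.

**Part 1.** The coordinates of $a-\tau T$ are $a_j(1-\tau T_j/a_j)$. By (11), they are positive and strictly increasing for $0\le\tau<a_1/T_1$, and the last one equals $1/t$.

At $\tau=0$ we have $F_1>F_2$. At $\tau=a_1/T_1$ the first coordinate is zero and the second is positive, so $F_1<F_2$. By continuity, some intermediate $\tau$ gives $\tilde a\in\mathcal A$ with $F_1(\tilde a)=F_2(\tilde a)$. Since $\tilde a$ solves (4), all its peaks are equal.

We have $\tilde a_{n-1}<a_{n-1}<c\tilde a_n$, and the recurrence gives $\tilde a_{j-1}<c\tilde a_j$ for $2\le j<n$ as in Step 2. So part 2 of Proposition 1 applies to $\tilde a$, and $W(\tilde a)$ is the common peak height. Moreover, for $j\ge2$,

$$B_j(\tilde a,T)=-\tau F_n(T)=-\tau\bigl(2p\|T\|^2+\tfrac14\bigr)<0.$$

Given $b\in\mathcal A$, put $\delta=b-\tilde a$ and define $h$ and $j$ as in Step 3.

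- If $h\le0$, then (12) becomes $B_j(\tilde a,\delta)\ge hB_j(\tilde a,T)\ge0$, and the rest of Step 3 is unchanged.
- If $h>0$, then $b_i\ge\tilde a_i>0$ for $1\le i\le n$. By (13), $W(b)\ge F_1(b)\ge F_1(\tilde a)+2p\|\delta\|^2$.

In both cases (6) holds for $\tilde a$.

**Part 2.** For the given $p$, we have $\theta=0$ if $N$ is even and $\theta=1$ if $N$ is odd. Correspondingly,

$$4\bigl(F_2(u)-F_1(u)\bigr)=\begin{cases}(u_2+u_1)\bigl(u_2-(4t-1)u_1\bigr)&N\text{ even},\\[2pt]u_2\bigl(u_2-(4t-2)u_1\bigr)&N\text{ odd}.\end{cases}$$

Thus $\tilde a_1/\tilde a_2=C_1$. The ratios $r_j=\tilde a_j/\tilde a_{j+1}$ lie in $(0,c)$, and (4) gives $r_{j+1}=1/(2c-r_j)$. For $0<C_j<c$, the right side of (7) equals

$$\frac{-c+\sqrt{(c-C_j)^2}}{C_j(C_j-2c)}=\frac1{2c-C_j}.$$

By induction, $r_j=C_j$ for all $j<n$.

Finally, the sequence $\sin((j-\gamma)\phi)$ solves (4), and its first term is positive. The ratio of its second term to its first is $2c+1$ for even $N$ and $2c$ for odd $N$, which is $1/C_1$ in both cases. The sequence is therefore a positive multiple of $\tilde a$, and the condition $\tilde a_n=1/t$ gives (8). ∎
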